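# Basis Function Requirements for Dual Bounds on Multiple Exercise Options

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many basis functions, chosen before the contract, are needed for accurate dual upper bounds on multiple exercise options with convex rewards in lognormal term structure models. A bound is accurate if, up to a small tolerance, it is at most the option value with all volatilities multiplied by $e^\epsilon$. With $N$ stages and at most $S$ endogenous state-action pairs, the worst case number is $\exp(\Theta(\epsilon^{-1}\ln S\ln N))$, provided that $\epsilon$ is small, $S\ge N^2$, and $\epsilon^{-1}\ln S\le\sqrt N$. The lower bound holds for arbitrary integrable basis functions in a one factor model. Polynomials in log futures prices attain it, and two linear programs based on surrogate constraints compute a bound and an exercise policy. We also prove that approximating the value of a swing option with indivisible, date dependent quantities and a total volume limit to within an additive constant is PSPACE-hard, even with one factor and unary data.

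## 1 Introduction

Swing, storage, and switching options are commonly valued using term structure models. The resulting Markov decision problem (MDP) carries the whole forward curve in its state. Least squares Monte Carlo (LSM; Longstaff and Schwartz 2001), approximate linear programming (ALP; de Farias and Van Roy 2003), and pathwise optimization (Desai et al. 2012b) all respond by working with linear combinations of basis functions.

Nadarajah et al. (2012) compare LSM and ALP on this MDP. Their value function approximations (VFAs) have closed form conditional expectations, so dual upper bounds (Rogers 2002, Brown et al. 2010) require no nested simulation. Quadratic polynomials give gaps below one percent on their storage instances.These authors also show that their LSM variant solves a surrogate relaxation of an approximate linear program, and they suggest further study of such relaxations. Their error bounds are stated in terms of how well the basis approximates the value function. Two questions remain: how large must a basis be, and is some family substantially better than polynomials?

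We answer both questions for worst case dual bounds, when rewards are convex in the forward curve and the basis may depend on the price model but not on the contract. We measure error by an equivalent relative change $\epsilon$ in volatility.

Our main result is a lower bound for every such basis. In the parameter range stated in the abstract, $\exp(c\,\epsilon^{-1}\ln S\ln N)$ functions are insufficient, however their weights are computed. Thus no basis of polynomial size achieves a fixed small error on all contracts. With a smaller tolerance and a loss of $\ln(1/\epsilon)$ in the exponent, this remains true when every reward is a traded quantity times the spot price.

We match the lower bound up to a constant in the exponent. Suitable surrogate constraints turn the Bellman inequalities at one volatility into the Bellman inequalities at a slightly lower volatility. It follows that polynomials in log futures prices of degree $O(\epsilon^{-1}\ln(S/\epsilon))$ suffice for normalized rewards. The same observation converts the multipliers of a sampled linear program into an exercise policy.

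We then consider swing options. If the contract limits the number of exercises, a dual bound with a given normalized error per right needs a degree that does not grow with the horizon. If it limits the total of indivisible, date dependent volumes, valuation to inverse polynomial accuracy is PSPACE-hard. The latter result applies to all algorithms, including those that tailor their basis to the contract.

Several lines of work are related.

- Lelong (2016) proves convergence of dual bounds based on Wiener chaos for American options. Ye and Wong (2026) analyze neural network penalties fitted to a given switching problem. Neither gives a matching lower bound on basis size.
- Chen and Goldberg (2018), Cetin et al. (2025), and Zhang and Jaillet (2025) give simulation schemes for stopping, packing, and certain convex programs. At fixed accuracy their costs grow more slowly with the horizon than ours. They do not address basis functions or arbitrary finite action sets.
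- Dean et al. (2004), Dyer and Stougie (2006), and Braverman and Pasricha (2014) prove PSPACE-hardness for knapsack variants with random sizes, programs with decision dependent uncertainty, and compound options on general securities. Our instances have deterministic sizes and exogenous lognormal prices.

We borrow several techniques. Dimension arguments against linear approximation appear in Barron (1993) and Hsu (2025). Hiding a moment matching distribution in a random subspace is due to Diakonikolas et al. (2017), and Diakonikolas et al. (2021) use it to prove that polynomial regression is optimal for certain learning problems. Our lattice estimates follow ideas of Banaszczyk (1993) and Guruswami et al. (2005). Gaussian smoothing followed by truncation is standard in learning theory (Klivans et al. 2008), and smoothing Bellman inequalities is a method of Krylov (2000). The hardness proof uses the protocol of Shamir (1992) in the form given by Shen (1992).

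We describe the MDP in §2 and the bounds in §3. The lower bound is in §4 and the matching method in §5. We treat swing options in §6 and conclude in §7. Appendix A contains the proofs.

## 2 Valuation MDP

### 2.1 Model

The stages $i=0,\dots,N-1$ occur at times $0=T_0<\dots<T_{N-1}$. Futures prices are driftless under the pricing measure and have deterministic loadings on independent Brownian factors. Let $Y_{i,j}$ be the stochastic integral, up to $T_i$, of the loadings for maturity $T_j$. Let $s_{i,j}^2$ be its variance. If all loadings are multiplied by a *volatility scale* $\lambda>0$, the forward curve $F_i^\lambda$ has elements

$$F^\lambda_{i,j}=F_{0,j}\exp\left(\lambda Y_{i,j}-\lambda^2s_{i,j}^2/2\right),\qquad j\ge i. \tag{1}$$

The actual model has $\lambda=1$, and we then omit the superscript. The vectors $Y_i=(Y_{i,j})_{j\ge i}$ form a Gaussian Markov process, and $Y_i$ and $F_i^\lambda$ determine each other. We write $\mathbb E_i$ for expectation given $Y_i$. We let $D\le N-1$ be the largest rank of the covariance matrix of any $Y_i$.

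A *contract* specifies an initial endogenous state $x_0$, finite nonempty action sets $\mathcal A_i(x)$, and rewards $r_i(a,F_i)$. Action $a$ moves the state from $x$ to $x-a$. An *arc* is a triple $\alpha=(i,x,a)$ with $x$ reachable at stage $i$ and $a\in\mathcal A_i(x)$. There are at most $S$ arcs. A *schedule* is a feasible sequence of $N$ arcs starting from $x_0$.

With discount factor $\delta$, the reward of arc $\alpha$ is $R_\alpha^\lambda=\delta^ir_i(a,F_i^\lambda)$. The option value $v(\lambda)$ is the largest expected total reward of a nonanticipative policy. We fix $\epsilon\in(0,1]$ and put $\rho=e^{-\epsilon}$.

**Assumption 2.1.** *Each $r_i(a,\cdot)$ is convex, and $\|R_\alpha^\lambda\|_2\le R$ for every arc $\alpha$ and every $\lambda\in\{\rho,1,1/\rho\}$.*

Nothing is assumed about the shape of the action sets or the dependence of rewards on actions.

### 2.2 Energy Applications

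A *swing option with $n$ rights* pays $Q_i|K_i-F_{i,i}|$ if a right is used at stage $i$. At most one right may be used per stage.

A *volume limited swing option* has the same payoffs, but the exercised quantities $Q_i$ must sum to at most $x_0$. Its action sets are $\{0,Q_i\}\cap[0,x]$.

A *storage option* with discretized inventory has rewards that are affine in the spot price for each action.

All three contracts satisfy Assumption 2.1 for some $R$.

## 3 Bounding the Option Value

A VFA $W$ assigns an integrable function $W_{i,x}$ of $Y_i$ to each stage and state, with $W_{N,x}=0$. We express VFAs in time $T_0$ money. For $\alpha=(i,x,a)$, write $W_\alpha=W_{i,x}$ and $W'_\alpha=W_{i+1,x-a}$. Define the Bellman residual, the dual bound, and the penalized ALP objective by

$$\Delta_\alpha^\lambda(W)=R_\alpha^\lambda+\mathbb E_iW'_\alpha-W_\alpha,$$

$$U^\lambda(W)=\mathbb E\max_{\text{schedules}}\ \sum_{\alpha\in\text{schedule}}\left(R_\alpha^\lambda-W'_\alpha+\mathbb E_iW'_\alpha\right),$$

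$$J^\lambda(W)=W_{0,x_0}+\sum_\alpha\mathbb E\,\Delta_\alpha^\lambda(W)^+.$$

**Lemma 3.1.** *Every VFA satisfies $v(\lambda)\le U^\lambda(W)\le J^\lambda(W)$.*

We compare $U(W)$ with $v(e^\epsilon)$. Lemma 3.2 converts this comparison into a price error.

**Lemma 3.2.** *Suppose that $|r_i(a,F)-r_i(a,F')|\le\sum_j\ell_{i,j}|F_j-F_j'|$ for all $i$ and $a$. Then $|v(\lambda)-v(\lambda')|\le|\lambda-\lambda'|\,\mathcal V$, where $\mathcal V=\sum_{i\le j}\delta^i\ell_{i,j}F_{0,j}s_{i,j}$.*

For swing and storage options, $\mathcal V$ is the sum over stages of the tradable notional times the standard deviation of the log spot price.

## 4 A Lower Bound for All Basis Functions

A *dictionary of size $B$* consists of at most $B$ integrable functions of the forward curve at each stage. It may depend on the price model. It *spans* a VFA if every $W_{i,x}$ is a linear combination of its stage $i$ functions. The weights are unrestricted and may depend on $x$ and on the contract.

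**Theorem 4.1.** *There is an absolute constant $c>0$ such that the following holds whenever*

$$0<\epsilon\le c,\qquad N\ge2,\qquad S\ge N^2,\qquad \epsilon^{-1}\ln S\le\sqrt N. \tag{2}$$

*(i) There is a one factor model with $N$ stages that has the following property. For every dictionary of size at most $\exp(c\,\epsilon^{-1}\ln S\ln N)$, there is a contract with at most $S$ arcs, satisfying Assumption 2.1 with $R=1$, for which every spanned VFA has*

$$U(W)>v(e^\epsilon)+\epsilon/5.$$

*(ii) The same holds with the rewards restricted to $r_i(a,F_i)=aF_{i,i}$, if the exponent is divided by $\ln(1/\epsilon)$ and $\epsilon/5$ is replaced by $\epsilon/S^2$.*

Theorem 4.1 applies to the dual bounds from value function based LSM, ALP, any surrogate relaxation of ALP, and pathwise optimization. In part (ii) only the action sets vary across contracts. Adding the rewards or their conditional expectations to the dictionary therefore does not help.

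In the hard contracts, the holder selects one of $2^n$ alternatives before any price moves, where $n$ is of order $\ln S$ in part (i). The payoff depends on the distance from an $n$-dimensional projection of the curve to the corresponding coset of a lattice. A holder with foresight can select a nearby coset without changing any moment of degree below a constant times $n/\epsilon$. For a suitable projection, no small dictionary can detect and penalize this selection.

## 5 A Matching Surrogate Relaxation

Let $Y$ be the whole Gaussian path and $Y'$ an independent copy. The Mehler operator is

$$\mathcal Mf(Y)=\mathbb E\left[f\left(\rho Y+\sqrt{1-\rho^2}\,Y'\right)\,\middle|\,Y\right].$$

It averages with nonnegative weights. Hence $\mathcal M\Delta_\alpha\le0$ is a family of surrogate constraints, in the sense of Glover (1968), for the Bellman inequalities $\Delta_\alpha\le0$. Let $\Pi_d$ be the orthogonal projection onto polynomials in $Y$ of degree at most $d$, and put $\mathcal Q=\mathcal M\Pi_d$.

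**Proposition 5.1.** *Under Assumption 2.1, every square integrable VFA $G$ satisfies*

$$\Delta_\alpha^\lambda(\mathcal MG)\le\mathcal M\Delta_\alpha^{\lambda/\rho}(G),\qquad\lambda\in\{\rho,1\}. \tag{3}$$

*If $V$ is the optimal value function at scale $e^\epsilon$, then*

$$U(\mathcal QV)\le J(\mathcal QV)\le v(e^\epsilon)+2S^2R\rho^{d+1}.$$

Let $\phi_{i,b}$ be the orthonormal Hermite polynomials of degree at most $d$ in standardized coordinates of $Y_i$. There are at most $B=\binom{D+d}{d}\le N^d$ of them, and they span $\mathcal QV$. They are polynomials in log futures prices and have closed form conditional expectations. The logarithm matters, because polynomials in a lognormal price are not dense in $L^2$ (see Heyde 1963).

Define $B^*(N,S,\epsilon)$ as the smallest size such that every model with $N$ stages has a dictionary of that size with the following property. For each contract with at most $S$ arcs that satisfies Assumption 2.1 with $R=1$, some spanned VFA has $U(W)\le v(e^\epsilon)+\epsilon/5$.

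**Corollary 5.2.** *Under (2), $\ln B^*(N,S,\epsilon)=\Theta(\epsilon^{-1}\ln S\ln N)$, with absolute constants. Polynomials in log futures prices attain this order.*

To compute weights, write $W_{i,x}=\sum_b\beta_{i,x,b}\phi_{i,b}$ and draw independent paths $Y^1,\dots,Y^P$. Let $\mathrm{LP}(\lambda)$ be the following smoothed approximate linear program (compare Desai et al. 2012a):

$$\min_{\beta,z}\ W_{0,x_0}+\frac1P\sum_{\alpha,p}z_{\alpha,p}\quad\text{s.t.}\quad z_{\alpha,p}\ge\Delta_\alpha^\lambda(W)(Y^p),\quad z_{\alpha,p}\ge0,\quad|\beta_{i,x,b}|\le SR.$$

**Algorithm 1**

1. Solve $\mathrm{LP}(1)$ and return its VFA $\hat W$.
2. Solve $\mathrm{LP}(\rho)$. Let $\nu_{\alpha,p}/P$, with $\nu_{\alpha,p}\in[0,1]$, be optimal multipliers of its residual constraints. For each stage $i$ arc, set
$$\mu_\alpha=\sum_b\rho^{\deg\phi_{i,b}}\Big(\frac1P\sum_p\nu_{\alpha,p}\phi_{i,b}(Y_i^p)\Big)\phi_{i,b}.$$
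3. Return the policy $\pi$ that picks each available arc with probability proportional to $\mu_\alpha(Y_i)^+$. If all these numbers vanish, it picks a fixed available arc.

Let $v^\pi$ be the value of $\pi$ in the actual model. We always have $v^\pi\le v(1)\le U(\hat W)$.

**Theorem 5.3.** *Suppose that Assumption 2.1 holds and $0<\eta\le R$. Let $d=\lceil\epsilon^{-1}\ln(12S^2R/\eta)\rceil$ and $P\ge(78S^2RB/\eta)^2$. Then, in expectation over the sample,*

$$\mathbb E\left[\big(U(\hat W)-v(e^\epsilon)\big)^++\big(v(e^{-\epsilon})-v^\pi\big)^+\right]\le\eta.$$

*Under the hypothesis of Lemma 3.2, it follows that $\mathbb E[U(\hat W)-v^\pi]\le3\epsilon\mathcal V+\eta$.*

Theorem 5.3 does not require (2). For fixed $\epsilon$ and polynomially bounded $R/\eta$, both linear programs have quasipolynomial size for any number of factors.

## 6 Swing Options

The factor $\ln S$ is unnecessary when a contract only counts exercises.

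**Proposition 6.1.** *Consider a swing option with $n$ rights. Let $R^*$ be the largest discounted single stage payoff along a path at scale $e^\epsilon$. For every $d$, some VFA of degree at most $d$ in log futures prices satisfies*

$$U(W)\le v(e^\epsilon)+8n\,e^{-\epsilon(d+1)}\|R^*\|_2.$$

Theorem 4.1 leaves open what can be done with functions tailored to a contract. Theorem 6.2 limits all methods at finer accuracy.

**Theorem 6.2.** *It is PSPACE-hard to compute the value of a volume limited swing option to within $1/4$. This holds with $\delta=1$, $T_i=i$, one factor, loadings that equal zero or one between consecutive stages, and all input integers, including numerators and denominators, written in unary.*

These instances have polynomially many endogenous states. Unless PSPACE $=$ BPP, no randomized algorithm values them in time polynomial in the unary input size and the reciprocal of the error.

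## 7 Conclusions

For convex rewards in lognormal term structure models, and in the range (2), polynomials in log futures prices are an optimal contract independent basis for dual bounds, up to a constant in the exponent. A surrogate relaxation explains why they suffice and also yields a policy. Indivisible quantities with a volume limit make accurate swing valuation PSPACE-hard.

These are worst case results with large constants, and they are compatible with the success of small bases on calibrated instances. Theorem 4.1 does not cover penalties computed by nested simulation, and its contracts are not divisible storage contracts. We do not know whether weights computed by LSM attain the bound of Proposition 5.1.

## A Proofs

We use the following facts about Gaussian spaces (Janson 1997, Chapters 4 and 5). The operator $\mathcal M$ multiplies Hermite polynomials of degree $j$ by $\rho^j$. Thus $\mathcal M$ and $\mathcal Q$ are self-adjoint contractions that commute with conditioning on any linear image of $Y$, and

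$$\|(\mathcal M-\mathcal Q)f\|_2\le\rho^{d+1}\|f\|_2. \tag{4}$$

A polynomial $p$ of degree at most $k$ satisfies $\|p\|_4\le3^{k/2}\|p\|_2$. Hölder's inequality then gives $\|p\|_2\le3^k\|p\|_1$.

### A.1 Proofs for §3

**Proof of Lemma 3.1.** The penalties $W'_\alpha-\mathbb E_iW'_\alpha$ have mean zero under any nonanticipative policy. This gives the first inequality. The sum along a schedule telescopes to $W_{0,x_0}$ plus the residuals of its arcs. This gives the second. □

**Proof of Lemma 3.2.** As functions of $Y$, the same policies are available at every scale. The ratio $F_{i,j}^\lambda/F_{0,j}$ is the density of a unit variance normal law with mean $\lambda s_{i,j}$ relative to the standard normal law. The $L^1$ distance between two such laws is at most the distance between their means. Hence $\mathbb E|F^\lambda_{i,j}-F^{\lambda'}_{i,j}|\le F_{0,j}s_{i,j}|\lambda-\lambda'|$. Summing proves the claim. □

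### A.2 Proofs for §4

**Lemma A.1.** *Let $1\le n\le k$ be integers, let $w=2^n$, and let $z$ be standard normal in $\mathbb R^n$. There are a lattice $\Lambda$ and a number $m$ with the following properties. Here $\Lambda_1,\dots,\Lambda_w$ are the cosets of $\Lambda$ in $\Lambda/2$, and $\varphi_x=\operatorname{dist}(\cdot,\Lambda_x)^2$.*

*(a) $n^2/(2400k)\le m\le1.01n$ and $0\le\varphi_x\le4m$.*

*(b) $\mathbb E\varphi_x(\lambda z)\ge0.996m$ for all $\lambda\ge1$.*

*(c) There are functions $h_x$ with $-1/w\le h_x\le1$ and $\sum_xh_x=0$, each orthogonal to all polynomials of degree at most $k$, such that $\sum_x\mathbb E[(1/w+h_x)\varphi_x]\le0.637m$.*

*(d) At most $\big(2e\sqrt{40k}\,(L+\sqrt m)/n\big)^n$ points of $\Lambda/2$ have norm at most $L$.*

**Proof.** *The lattice.* A ball of radius $r=\sqrt{n/(2\pi e)}$ has volume at most one. By the Minkowski–Hlawka theorem (Cassels 1959), some lattice of determinant one has no nonzero point in the centered open ball of volume one. Let $\Lambda_0$ be its dual. Put $\omega=\sqrt{40k}$, $a=2\pi r/\omega$, and $\Lambda=a\Lambda_0$. Every nonzero frequency $\xi\in2\pi\Lambda^*$ then has $|\xi|\ge\omega$.

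Let $m$ be the mean of $\operatorname{dist}(u,\Lambda)^2$ for $u$ uniform on $\mathbb R^n/\Lambda$. By a volume comparison, this distance exceeds $ar/2$ with probability at least $1/2$. Therefore

$$m\ge a^2r^2/8=n^2/(320e^2k)\ge n^2/(2400k).$$

For any $y$, average $\operatorname{dist}(y,\Lambda)\le\operatorname{dist}(u,\Lambda)+\operatorname{dist}(y-u,\Lambda)$ over $u$. This gives $\varphi_x\le4m$.

The Voronoi cells of $\Lambda/2$ thus have radius at most $\sqrt m$, and their volume is $(a/2)^n$. Comparing volumes and using $ar=n/(e\omega)$ proves (d).

*Periodic functions.* Let $f$ be $\Lambda$-periodic, with $|f|\le1$ and cell average $\bar f$. We claim that every polynomial $p$ of degree at most $k$ satisfies

$$|\mathbb E[(f(z)-\bar f)p(z)]|\le\tau\|p\|_1,\qquad\tau=1000^{-k}. \tag{5}$$

By Parseval's identity on the torus, the left side is at most $\sum_{\xi\ne0}|\mathbb E[e^{\mathrm i\xi\cdot z}p(z)]|$. The projection of $e^{\mathrm i\xi\cdot z}$ onto degree at most $k$ has squared norm

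$$e^{-|\xi|^2}\sum_{j\le k}|\xi|^{2j}/j!\le2^ke^{-|\xi|^2/2}.$$

By packing balls of radius $\omega/2$, at most $(2j+3)^n\le5^{jk}$ frequencies have $j\omega\le|\xi|<(j+1)\omega$. The left side of (5) is therefore at most

$$(3\sqrt2)^k\|p\|_1\sum_{j\ge1}(5e^{-10})^{jk}\le\tau\|p\|_1.$$

The same argument applies to $\Lambda/\lambda$ for $\lambda\ge1$. Taking $p=1$ and $f=\varphi_x(\lambda\,\cdot)/(4m)$ proves (b). The coset containing the origin has $\varphi_x(z)\le|z|^2$, so $0.996m\le n$. This completes (a).

*The selection.* Let $\chi_x$ indicate that $\Lambda_x$ is the nearest coset. Its cell average is $1/w$. By (5) and the Hahn–Banach theorem, there is a function $b_x$ with $|b_x|\le\tau$ such that $\chi_x-1/w-b_x$ is orthogonal to all polynomials of degree at most $k$. Summing over $x$ shows that the average $\bar b$ of the $b_x$ is also orthogonal to them. Set

$$h_x=\tfrac12\left(\chi_x-1/w-b_x+\bar b\right).$$

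These functions sum to zero. They satisfy the stated bounds because $w\tau\le0.002$.

The function $\min_x\varphi_x=\operatorname{dist}(\cdot,\Lambda/2)^2$ has cell average $m/4$. Using (5) again,

$$\sum_x\mathbb E[(1/w+h_x)\varphi_x]\le\tfrac12(m/4+4m\tau)+\tfrac12(m+4m\tau)+4mw\tau\le0.637m.\qquad\square$$

**Lemma A.2.** *In the setting of Lemma A.1, let $g$ be standard normal in $\mathbb R^D$, with $D\ge k$. Let $\mathcal U$ be a space of mean zero integrable functions of $g$ with dimension*

$$M\le\big(D/(C_0k)\big)^{k/6},\qquad C_0=324\cdot8000^4.$$

*There is an $n\times D$ matrix $O$ with orthonormal rows such that, for all $p_1,\dots,p_w\in\mathcal U$,*

$$\mathbb E\max_x\left[-\varphi_x(Og)-p_x(g)\right]\ge-0.7m.$$

**Proof.** *Random projections.* Let $O$ and $O'$ be independent and uniformly distributed. Fix $x$ and write $h_O=h_x(Og)$. The singular value decomposition of $OO'^{\mathsf T}$ and the Hermite expansion of $h_x$ give

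$$|\langle h_O,h_{O'}\rangle|\le\|OO'^{\mathsf T}\|^k.$$

The norm $\|OO'^{\mathsf T}\|$ is at most twice the maximum of $u^{\mathsf T}OO'^{\mathsf T}u'$ over a $1/4$-net of the unit sphere with at most $9^n$ points. Each such product is distributed as a coordinate of a uniform unit vector in $\mathbb R^D$. Its moment of order $2k$ is at most $(2k-1)!!/D^k\le(k/D)^k$. Hence

$$\mathbb E\langle h_O,h_{O'}\rangle^2\le4^k81^n(k/D)^k\le(324k/D)^k.$$

The left side is the squared Hilbert–Schmidt norm of the operator $\mathbb E[h_O\otimes h_O]$. The operator norm is at most the Hilbert–Schmidt norm, so every $f\in L^2$ satisfies

$$\mathbb E_O|\langle f,h_O\rangle|\le(324k/D)^{k/4}\|f\|_2. \tag{6}$$

*Choice of $O$.* By Auerbach's lemma, $\mathcal U$ has a basis $f_1,\dots,f_M$ with $\|f_b\|_1=1$ in which each coefficient of any $p\in\mathcal U$ has absolute value at most $\|p\|_1$. Let $\Omega=\{\sum_b|f_b|\le100M\}$. Then $\Pr(\Omega^c)\le0.01$ and $\|f_b1_\Omega\|_2\le10\sqrt M$. By (6), some $O$ satisfies

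$$\sum_{x,b}\big|\mathbb E[f_b1_\Omega h_x(Og)]\big|\le10wM^{3/2}(324k/D)^{k/4}\le1/400. \tag{7}$$

*The bound.* Let $\Gamma$ be the expectation in the statement. We may assume that $\Gamma\le0$. Subtracting the average of the $p_x$ does not change $\Gamma$, so we may also assume that $\sum_xp_x=0$.

For each $x$ we then have $\max_y(-p_y)\ge p_x^-$. Thus $\Gamma\ge-4m+\|p_x\|_1/2$, and $\|p_x\|_1\le8m$.

The numbers $1/w+1_\Omega h_x(Og)$ are nonnegative and sum to one. Bound the maximum below by the corresponding weighted average. Lemma A.1(a), Lemma A.1(c), and (7) give

$$\Gamma\ge-0.637m-4m\Pr(\Omega^c)-8m/400\ge-0.7m.\qquad\square$$

**Proof of Theorem 4.1.** *Parameters.* Condition (2) implies $N\ge\epsilon^{-2}$, so a small $c$ makes $N$ large. In part (i), take $n=\lfloor\log_2(S/N)\rfloor$. In part (ii), take $n=\lfloor\ln(S/N)/\ln(2/\epsilon)\rfloor$. In both cases $n\ge1$. Set

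$$k=\left\lfloor\frac n{48000\epsilon}\right\rfloor,\quad D=\left\lfloor\frac{N-1}2\right\rfloor,\quad L=11\sqrt{n/\epsilon},\quad\sigma=\frac{n\epsilon}{22L\sqrt D}.$$

For small $c$ we have $\max\{n,36\}\le k\le\sqrt N$ and $D/(C_0k)\ge N^{1/3}$. Lemma A.1 gives $m\ge20n\epsilon$.

Since $S/N\ge\sqrt S$, the dictionary size $B$ in either part is at most $N^{k/36}$ when $c$ is small. Therefore $DB\le(D/(C_0k))^{k/6}$.

*The model.* Let $\delta=1$, $T_i=i$, and $F_{0,j}=1$. Between stages $l-1$ and $l$, for $l=1,\dots,D$, maturity $D+l$ has loading $\sigma$ on the single factor. All other loadings vanish.

Let $g\in\mathbb R^D$ collect these Brownian increments, and put $u_l^\lambda=(F^\lambda_{D,D+l}-1)/\sigma$. For $\lambda\in\{\rho,1,1/\rho\}$,

$$\mathbb E(u_l^\lambda-\lambda g_l)^2=(e^{\lambda^2\sigma^2}-1-\lambda^2\sigma^2)/\sigma^2\le(1.1\sigma)^2. \tag{8}$$

Let $\mathcal U$ be spanned by the functions $\phi-\mathbb E_{l-1}\phi$, where $1\le l\le D$ and $\phi$ is a stage $l$ dictionary function. Its dimension is at most $DB$. Choose $O$ by Lemma A.2.

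*The payoffs.* Define the convex and $2L$-Lipschitz functions

$$\psi_x(z)=\max\left\{2y\cdot z-|y|^2:\ y\in\Lambda_x,\ |y|\le L\right\}.$$

Each coset has a point of squared norm at most $4m$, so $-|z|^2-8m\le\psi_x(z)\le|z|^2$.

If $|z|\le10\sqrt{n/\epsilon}$, the nearest point of $\Lambda_x$ has norm at most $L$, and $\psi_x(z)=|z|^2-\varphi_x(z)$. Otherwise these two quantities differ by at most $3|z|^2\le3\epsilon|z|^4/(100n)$. Since $\mathbb E|\lambda Og|^4\le3.1n^2$, this estimate and (8) give

$$\mathbb E\max_x\left|\psi_x(Ou^\lambda)-|\lambda Og|^2+\varphi_x(\lambda Og)\right|\le n\epsilon/5. \tag{9}$$

*Part (i).* Starting from state zero, the holder moves at stage 0 to a state $x\in\{1,\dots,w\}$. The state stays fixed until stage $D$. There the only action is $a=x$, with reward $\psi_x(Ou)$. All other rewards and all later actions are zero. There are at most $wN\le S$ arcs.

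The penalty accumulated in state $x$ is some $p_x\in\mathcal U$. Penalties vanish after stage $D$, because no uncertainty remains. Lemma A.2, Lemma A.1(b), and (9) give

$$U(W)\ge n-0.7m-n\epsilon/5,\qquad v(e^\epsilon)\le e^{2\epsilon}n-0.996m+n\epsilon/5.$$

Since $m\ge20n\epsilon$ and $e^{2\epsilon}-1\le3\epsilon$, the difference is at least $2.5n\epsilon$. The bounds on $\psi_x$ and (8) give $\|\psi_x(Ou^\lambda)\|_2\le10n$. Dividing the rewards by $10n$ proves (i).

*Part (ii).* The holder again selects $x$ at stage 0. At stage $D$ the holder selects $y\in\Lambda_x$ with $|y|\le L$. This choice fixes the trades $a_{D+l}=2(O^{\mathsf T}y)_l/\sigma$ for $l=1,\dots,D$. It also fixes the stage $D$ trade $-|y|^2-\sum_la_{D+l}$, made at price one. All other trades are zero.

The total cash flow is $2y\cdot Ou-|y|^2$. Thus $U(W)$ and $v(\lambda)$ are as in part (i) before scaling.

The choices form a tree. By Lemma A.1(d), it has at most $(2/\epsilon)^n$ leaves, and hence at most $S$ arcs. Perturb the trades so that distinct nodes at the same stage have distinct inventories. The tree is then described by action sets $\mathcal A_i(x)$. A sufficiently small perturbation keeps the gap above $2n\epsilon$, uniformly in $W$.

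Each trade is at most $L^2+2L\sqrt D/\sigma+1=O(N^2)$ in absolute value, so $R=S^2$ is valid for large $N$. Dividing all trades by $S^2$ proves (ii). □

### A.3 Proofs for §5

**Proof of Proposition 5.1.** Equation (1) gives $\mathcal MF_i^{\lambda/\rho}=F_i^\lambda$. Jensen's inequality then gives $R_\alpha^\lambda\le\mathcal MR_\alpha^{\lambda/\rho}$. Since $\mathcal M$ commutes with $\mathbb E_i$, (3) follows.

The Bellman inequalities for $V$ and (3) imply $\Delta_\alpha(\mathcal MV)\le0$. Also, $\|V_{i,x}\|_2\le SR$. By (4), replacing $\mathcal MV$ with $\mathcal QV$ changes each residual by at most $2SR\rho^{d+1}$ in $L^2$. The stage 0 value remains $v(e^\epsilon)$. Sum over arcs and apply Lemma 3.1. □

**Proof of Corollary 5.2.** The lower bound is Theorem 4.1(i). For the upper bound, use Proposition 5.1 with $d=\lceil\epsilon^{-1}\ln(10S^2/\epsilon)\rceil$. Condition (2) gives $1/\epsilon\le S$, so $\ln B\le d\ln N=O(\epsilon^{-1}\ln S\ln N)$. □

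**Proof of Theorem 5.3.** *Sampling error.* Write $\hat{\mathbb E}$ for the sample average. Fix $f\in L^2$, and let $q$ range over the span of the $\phi_{i,b}$ with $\|q\|_2\le H$. Symmetrization and the contraction principle (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12) give

$$\mathbb E\sup_q\left|(\hat{\mathbb E}-\mathbb E)(f+q)^+\right|\le\big(\|f\|_2+4H\sqrt B\big)/\sqrt P. \tag{10}$$

Indeed, $f^+$ contributes the first term. Each of the two principles costs a factor of two, and the Rademacher average of the ball of functions $q$ is at most $H\sqrt{B/P}$.

Let $\hat J^\lambda$ be the sample version of $J^\lambda$, so that $\mathrm{LP}(\lambda)$ minimizes $\hat J^\lambda$ over the coefficient box. Let $\xi_\lambda$ be the supremum of $|\hat J^\lambda-J^\lambda|$ over this box. Using (10) with $H=2SR\sqrt B$ gives

$$\mathbb E\xi_\lambda\le9S^2RB/\sqrt P.$$

*Upper bound.* The VFA $\mathcal QV$ lies in the box. Hence

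$$U(\hat W)\le J(\hat W)\le J(\mathcal QV)+2\xi_1\le v(e^\epsilon)+2S^2R\rho^{d+1}+2\xi_1. \tag{11}$$

*Policy.* Fix the sample. By construction, every square integrable function $f$ of $Y_i$ satisfies

$$\langle\mu_\alpha,f\rangle=\hat{\mathbb E}[\nu_\alpha\,\mathcal Qf]. \tag{12}$$

Let $\zeta_\alpha$ be the supremum in (10) at the stage of $\alpha$, with $f=0$ and $H=1$. Its mean is at most $4\sqrt{B/P}$.

If $\mu_\alpha^-\ne0$, put $h=\mu_\alpha^-/\|\mu_\alpha^-\|_2$. Since $\mathcal Mh\ge0$ and $0\le\nu_\alpha\le1$, (4) and (12) give

$$\|\mu_\alpha^-\|_2=-\langle\mu_\alpha,h\rangle\le\hat{\mathbb E}(\mathcal Qh)^-\le\rho^{d+1}+\zeta_\alpha. \tag{13}$$

Let $G$ be the value function of $\pi$ in the actual model, and put $A_\alpha=\Delta_\alpha(G)$. Then $\|G_{i,x}\|_2\le SR$ and $\|A_\alpha\|_2\le3SR$. The policy evaluation equation says that $\sum\mu_\alpha^+A_\alpha=0$ over the arcs leaving any state. Consequently,

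$$\sum_\alpha\langle\mu_\alpha,A_\alpha\rangle\le3SR\sum_\alpha\|\mu_\alpha^-\|_2. \tag{14}$$

By Lemma 3.1, the optimal value of $\mathrm{LP}(\rho)$ is at least $v(\rho)-\xi_\rho$. By linear programming duality, it equals the minimum over the box of

$$W_{0,x_0}+\sum_\alpha\hat{\mathbb E}[\nu_\alpha\Delta_\alpha^\rho(W)].$$

Evaluate this expression at $W=\mathcal QG$. Jensen's inequality gives $\Delta_\alpha^\rho(\mathcal QG)\le\mathcal QA_\alpha+(\mathcal M-\mathcal Q)R_\alpha$. Using (12)–(14), we obtain

$$v(\rho)-v^\pi\le\xi_\rho+\sum_\alpha\hat{\mathbb E}|(\mathcal M-\mathcal Q)R_\alpha|+3SR\sum_\alpha(\rho^{d+1}+\zeta_\alpha).$$

The right side is nonnegative and has mean at most $S^2R(4\rho^{d+1}+21B/\sqrt P)$. Adding the mean error in (11) gives

$$S^2R\big(6\rho^{d+1}+39B/\sqrt P\big)\le\eta.$$

The last claim follows from Lemma 3.2 and $e^\epsilon-e^{-\epsilon}\le3\epsilon$. □

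### A.4 Proofs for §6

**Proof of Proposition 6.1.** Let $V$ be the value function and $R_i$ the discounted payoff, both at scale $e^\epsilon$. For $y\ge1$, put $X_i(y)=V_{i,y}-V_{i,y-1}$ and $C_i(y)=\mathbb E_iX_{i+1}(y)$. Set $C_i(0)=\infty$.

Backward induction shows that $X_i(y)$ is nonincreasing in $y$ and equals the median of $C_i(y)$, $R_i$, and $C_i(y-1)$. Thus $X(y)$ is a nonnegative supermartingale with terminal value zero. It is dominated by the martingale that ends at $R^*$.

Write its Doob decomposition as $X(y)=X_0(y)+M(y)-A(y)$. Summation by parts gives

$$\mathbb EA_N(y)^2\le2\,\mathbb E\big[A_N(y)\max_iX_i(y)\big].$$

Doob's inequality then yields $\|M_N(y)\|_2\le\|A_N(y)\|_2\le4\|R^*\|_2$.

By (3) and Lemma 3.1, $U(\mathcal MV)\le v(e^\epsilon)$. Along any schedule, right $y$ is held during an initial interval of stages. The total penalties of $\mathcal MV$ and $\mathcal QV$ therefore differ by at most

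$$\sum_{y=1}^n\max_i|(\mathcal M-\mathcal Q)M_i(y)|.$$

Each process in this sum is a martingale. Doob's inequality and (4) bound the mean of each term by $8\rho^{d+1}\|R^*\|_2$. Take $W=\mathcal QV$. □

**Proof of Theorem 6.2.** We reduce from quantified Boolean formulas with at most three literals per clause. We may assume that each variable occurs in at most five clauses. To arrange this, replace its occurrences by innermost existential copies joined to it by a chain of equivalences.

*Step 1: The protocol.* We recall the construction of Shen (1992). Over the field $\mathbb F_p$, represent the quantifier free part of the formula by

$$\prod_{\text{clauses}}\Big(1-\prod_{\text{literals}}(1-\text{literal})\Big).$$

Eliminate the quantifiers from the inside out, linearizing every variable before each elimination. For a variable $z_j$, let $f|_0$ and $f|_1$ be the restrictions of $f$ to $z_j=0$ and $z_j=1$. The universal, existential, and linearization operators map $f$ to

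$$f|_0f|_1,\qquad f|_0+f|_1-f|_0f|_1,\qquad(1-z_j)f|_0+z_jf|_1.$$

This produces polynomially many polynomials $f_m,\dots,f_0$, each of degree at most five in each variable. The constant $f_0$ is the truth value of the formula. Choose a prime $p$ between $50m$ and $100m$.

The verifier starts with the point $z=0$ and the claim $f_0=1$. In round $t$, the prover sends a polynomial $q$ of degree at most five. It is offered as the restriction of $f_t$ to the variable $z_j$ on which the round's operator acts. The verifier checks that applying this operator to $q$ yields the current claim. It then draws a uniform challenge $\omega_t$, sets $z_j=\omega_t$, and adopts the claim $f_t(z)=q(\omega_t)$. It checks the final claim directly.

If the formula is true, the honest prover is always accepted. Otherwise, a false claim can become true in a round only if two distinct polynomials of degree at most five agree at the challenge. The acceptance probability is then at most $5m/p\le0.1$.

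*Step 2: A layered graph.* Each coordinate of $z$ is zero or an earlier challenge whose index is known in advance. Suppose that the verifier can reread challenges in a fixed order. It then needs to store only a constant number of field elements, evaluating the final product one clause at a time.

Its configurations form a layered graph of polynomial size. In a *read step* for round $t$, each vertex has an outgoing edge for every $\omega\in\mathbb F_p$. The other steps carry messages and computations. A failed check sets a flag, and the last step records acceptance.

Let the $L_{t,\omega}$ be independent lognormal variables with mean one and log variance one. Reveal those of round $t$ after its message and just before its first read step. Define $\omega_t=\arg\min_\omega L_{t,\omega}$, which is uniform and independent of the past.

A read edge labeled $(t,\omega)$ has cost $ML_{t,\omega}$, where $M=11mp^2$. Every other edge has cost two, except that an accepting last edge has cost one. Let $C$ be the sum of $M\min_\omega L_{t,\omega}$ over read steps, plus twice the number of other steps.

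The density of $L_{t,\omega}$ is at most $1.1$. The probability that two variables of the same round are within $1/M$ of each other, in some round, is thus at most $1.1mp^2/M=0.1$. Outside this event, any misreading costs more than one. Every complete path therefore satisfies

$$C-\text{path cost}\le1\{\text{near tie}\}+1\{\text{acceptance without misreading}\}. \tag{15}$$

If the formula is true, the honest path costs exactly $C-1$.

*Step 3: An idealized contract.* Number the vertices $v=0,\dots,H-1$ in layer order. Put

$$\sigma_v=v+2Hv^2,\qquad x_0=2\sigma_{H-1}+1.$$

Give vertex $v$ the *label* $x_0-\sigma_v$, which exceeds $x_0/2$.

The sum $\sigma_u+\sigma_v$ determines $u+v$ and $u^2+v^2$, and hence the pair $\{u,v\}$. For an edge $e=(v,v')$, put $Q_e=\sigma_{v'}-\sigma_v$. Subtracting $Q_e$ from a label gives another label only when the first label is that of $v$.

Create one exercise date for each edge, in layer order, and follow each such date by an *audit*. Let $J$ be the number of audits and $J_e\ge1$ the number that follow the date of edge $e$. For a large integer $\Gamma$, this date has quantity $Q_e$, strike $\Gamma J_e$, and spot price $c_e/Q_e$, where $c_e$ is the edge cost. Its payoff is

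$$\Gamma J_eQ_e-c_e+2(c_e-\Gamma J_eQ_e)^+.$$

The last audit allows only the labels of the last layer. Every other audit allows all labels. Let $\lfloor x\rfloor_j$ be the largest label allowed by audit $j$ that is at most $x$, or zero if there is none. In the idealized contract, audit $j$ pays $\Gamma\lfloor x_j\rfloor_j$, where $x_j$ is the remaining volume, and consumes nothing.

Since $\sum_jx_j=Jx_0-\sum_{e\text{ exercised}}J_eQ_e$, the total payoff is

$$\Gamma Jx_0-\sum_{e\text{ exercised}}c_e-\Gamma\sum_j\big(x_j-\lfloor x_j\rfloor_j\big)+Z,$$

where $0\le Z\le\sum_ec_e^2/(2\Gamma)$.

If every audit finds an allowed label, the exercised edges form a complete path. At the first audit that does not, the remaining volume is positive, and at least $\Gamma$ is lost.

Choose a polynomially bounded $\Gamma$ such that

$$\frac{\mathbb EC^2}{4\Gamma}+\sum_e\frac{\mathbb Ec_e^2}{2\Gamma}\le0.1,$$

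and put $b=\Gamma Jx_0-\mathbb EC$. Note that $(C-\Gamma)^+\le C^2/(4\Gamma)$. By (15) and Step 1, the idealized value is at most $b+0.3$ if the formula is false. If it is true, the honest policy earns at least $b+1$.

*Step 4: Implementing audits.* Replace audit $j$ by one exercise date for each allowed label. The quantity is the label, the strike is zero, and the spot price is $\Gamma\Theta_j$. The $\Theta_j$ are independent lognormal variables with mean one and integer log variance $\nu$. Each is revealed just before its audit.

Because every label exceeds $x_0/2$, at most one audit date can be exercised. Audit $j$ thus pays at most $\Gamma\Theta_j\lfloor x_j\rfloor_j$, and $x_j$ is independent of $\Theta_j$. Refunding the volume used in audits can only increase these bounds. The actual value is therefore at most the idealized value.

Conversely, let

$$\beta=\Pr(\Theta_j>1)=\mathbb E[\Theta_j;\Theta_j\le1]\le\exp(-\nu/8).$$

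Follow the honest policy until the first audit with $\Theta_j>1$. Then exercise the current label and stop. By independence, this policy collects at least the fraction $(1-\beta)^J$ of the mean of each idealized payoff. All these payoffs are nonnegative.

Choose $\nu$ so that $J\beta(\Gamma Jx_0+1)\le0.05$. The actual value is then at least $b+0.95$ for a true formula and at most $b+0.3$ for a false one.

*Step 5: The price model.* Insert dates with zero quantity wherever a variable must be revealed. Reveal $L_{t,\omega}$ in one period, and $\Theta_j$ in $\nu$ periods, by giving loading one to exactly those maturities whose prices are proportional to it. All other loadings are zero. This is a one factor model of the form (1), and all its data have polynomially bounded numerators and denominators.

Finally, $\mathbb E\min_\omega L_{t,\omega}=\int_0^\infty\Pr(L_{t,0}>y)^p\,dy$. Quadrature computes this integral to inverse polynomial accuracy in polynomial time, so $b$ can be computed to within $0.05$. An estimate of the option value to within $1/4$ therefore decides the formula. □
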